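# A Nearly Tight Exponential Lower Bound for Energy Minimization with Noisy Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pairwise energy on an $n\times n$ grid can be minimized by dynamic programming in time $2^{O(n)}$. Message passing usually does far better on vision problems, and a natural explanation is that measured data are noisy. We show that noise alone gains at most a polylogarithmic factor in the exponent. Under the randomized exponential time hypothesis, minimization needs time $2^{n/\mathrm{polylog}\,n}$ even after every unary term has been perturbed by independent noise of small constant size. Likewise, an error of $\varepsilon$ per pixel needs time exponential in $1/\varepsilon$, up to logarithmic factors, which matches the decomposition of the grid into strips. Both results hold for two labels with mixed potentials and for the Potts model with three labels and nonnegative weights. The main tool is a wire of polylogarithmic width along which the effect of noise does not accumulate.

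**Index Terms**—Energy minimization, Markov random fields, message passing, Potts model, smoothed analysis, exponential time hypothesis.

## 1 INTRODUCTION

Stereo, segmentation, and restoration are commonly solved by minimizing a function

$$E(\mathbf x\,|\,\theta)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\theta_{st}(x_s,x_t). \tag{1}$$

In this paper, $(\mathcal V,\mathcal E)$ is the $n\times n$ grid of pixels with four neighbors, the number of labels is fixed, and the entries of $\theta$ lie in $[0,1]$.

Two methods work for every such energy. Dynamic programming over rows finds the minimum in time $2^{O(n)}$. Cutting the grid into strips, as in [3], gives a labeling within $\varepsilon n^2$ of the minimum in time $2^{O(1/\varepsilon)}n^2$. The problem is NP-hard [4], and running times of these two forms are essentially optimal for planar problems in the worst case [14], [19].

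Practice looks different. On four stereo problems with Potts interactions, the TRW-S algorithm of Kolmogorov [17] brought the energy within 0.1 percent of its lower bound. It did much worse on synthetic grids with mixed potentials and Gaussian unary terms. Kolmogorov recommends it for problems that are easy in the sense that their linear relaxation is tight. This raises the question of what makes a problem easy.

### 1.1 Energies with Noisy Data Terms

Noise is an attractive answer, particularly in two dimensions. A hard instance must carry information across the grid. Consider a band of length $n$ and width $w$ whose pixels copy one bit. Breaking it costs about $w$, while noise of size $\sigma$ favors one value of the bit by about $\sigma\sqrt{nw}$. This is the argument of Imry and Ma [15]. It suggests that only a bounded number of bits can cross a noisy grid, so that dynamic programming should need far fewer than $2^n$ states.

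We show that this answer is wrong. We consider two families of energies:

- *Binary* energies have two labels.
- *Potts* energies have three labels and $\theta_{st}=w_{st}[x_s\ne x_t]$ with $w_{st}\ge0$.

In both families, the entries of $\theta$ come from a fixed finite set. The perturbed energy $\theta+\eta$ is obtained by adding independent, identically distributed numbers $\eta_s(j)$ to all unary entries. Their distribution must be samplable in polynomial time. It may depend on $n$, so Gaussians rounded to polynomially many digits are included.

**Theorem 1.1.** *There are constants $\sigma_0,c>0$ with the following property. Fix either family and a noise distribution with $\mathbb E e^{|\eta_s(j)|/\sigma_0}\le2$. Suppose that an algorithm runs in time $2^{n/\log^c n}$ and that, for every $\theta$ in the family, on input $\theta+\eta$ it returns with probability at least $1/2$ a labeling whose energy is within $n/\log^c n$ of the minimum. Then the randomized exponential time hypothesis is false.*

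The probability is over the noise and the coins of the algorithm.

**Corollary 1.2.** *Assume the randomized exponential time hypothesis.*

1) *In the same setting, no algorithm achieves error $\varepsilon n^2$ for all $\varepsilon$ in time $2^{\varepsilon^{-1}/\log^{2c+1}(1/\varepsilon)}\mathrm{poly}(n)$.*
2) *For Gaussian noise of any fixed variance, however large, there is a fixed number of labels for which the bound of Theorem 1.1 holds for energies of the form (1).*

The proof has two parts. The first reduces the effective noise from a constant to $1/\mathrm{polylog}\,n$, enlarging the grid by a polylogarithmic factor. Pushing this part further would enlarge the grid polynomially and give only a bound $2^{n^\alpha}$ with a small $\alpha$.

The second part prevents the remaining noise from adding up along a wire. Every dyadic piece of the wire hashes its contents with a key, which the minimizer chooses and pays for by the bit. The best choice of key has fluctuations comparable to the price of one bit, however long the piece is. This allows $n/\mathrm{polylog}\,n$ wires to cross the grid.

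### 1.2 Other Related Work

Our setting is that of smoothed analysis [26]. General hardness results such as [5] concern running times polynomial in both $n$ and $1/\sigma$, and so do not apply at constant noise. On the positive side, correlations decay when interactions are weak compared with the noise [13], and the linear relaxation approximately solves noisy versions of stable instances [18].

The Imry–Ma argument was made rigorous in [2]. For the two-dimensional ferromagnetic Ising model, any Gaussian random field gives exponential decay of correlations [9]. For general two-dimensional models, it makes spatial averages insensitive to the boundary [8].

We borrow several ideas. Hierarchical protection against faults goes back to Gács [12], and renormalization of random fields to Bricmont and Kupiainen [6]. We hide values by secret sharing with linear codes [20], in the spirit of private circuits [16]. That a maximum over many alternatives fluctuates little is the theme of [7]. Our keys imitate Gumbel perturbations [24] and Ruelle's cascades [25]. Pairwise independent hashing was combined with optimization in [11] and applied recursively in [22].

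### 1.3 Outline

Section 2 collects definitions and known tools. Section 3 reduces the noise, and Section 4 constructs the long wires. These two sections can be read independently. Section 5 combines them to prove Theorem 1.1, and Section 6 discusses the result.

## 2 NOTATION AND BACKGROUND

The letter $C$ denotes absolute constants, and $x_+=\max(x,0)$. Bits are added modulo 2. For a random variable $X$, we use the norm

$$\|X\|=\inf\{r>0:\ \mathbb E e^{|X|/r}\le2\}.$$

It satisfies $\mathbb E|X|\le\|X\|$. By Bernstein's inequality, a sum of $N$ independent centered variables of norm at most $r$ has norm at most $Cr\sqrt N$.

We construct energies whose entries come from a fixed finite set of rationals. Shifting and scaling them into $[0,1]$ changes only the constants.

### 2.1 Satisfiability

By the sparsification lemma [14], the randomized exponential time hypothesis implies that no randomized algorithm decides 3-CNF formulas with $q_0$ clauses in time $2^{o(q_0)}$. We use Dinur's nearly linear PCP theorem [10], together with the standard reduction of occurrences [23].

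**Theorem 2.1.** *There is a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $q_0$ clauses to 3-CNF formulas with $q\le q_0\,\mathrm{polylog}\,q_0$ clauses in which every variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment falsifies at least $\gamma_0q$ clauses of the output.*

### 2.2 Networks and Systems

A *network* is a finite subgraph of the square lattice whose edges carry bits. Each vertex is of one of two kinds.

- A *check* $v$ has a nonempty affine space $C_v$ of allowed values for its edges. It is *violated* by the other values.
- A *spring* has a single edge, arriving from the west, and a target bit. It is *stretched* if the edge differs from the target. Each spring is either *heavy* or *light*.

The *type* of a vertex consists of these data and the directions of its edges. There are finitely many types. A labeling is *valid* if it violates no check.

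Given weights $\kappa$ and $\lambda$, the *nominal cost* $\varphi_v$ is 1 for a violated check, $\kappa$ for a stretched heavy spring, $\lambda$ for a stretched light spring, and 0 otherwise. The *deviation* of a function $f_v$ on the edges of $v$ is the least $\xi_v\ge0$ such that, for some constant $b_v$,

$$\begin{aligned}f_v(a)&\ge b_v+\varphi_v(a)-\xi_v&&\text{for all }a,\\ f_v(a)&\le b_v+\varphi_v(a)+\xi_v&&\text{if $a$ does not violate $v$.}\end{aligned} \tag{2}$$

We choose $b_v$ by a fixed rule.

Networks are easier to describe through systems. A *system of width $P$* lives on a grid of *sites*. Adjacent sites share at most $P$ bits. Each site also has at most $P$ private bits, at most $P$ consistent affine equations on its bits, and at most $P$ *soft bits*. A soft bit is an affine function of the bits of the site, marked heavy or light.

**Lemma 2.2.** *A system can be drawn as a network with one $Q\times Q$ square per site, where $Q=O(P)$. The only edges between squares are the shared bits. The valid labelings of a square correspond bijectively to the solutions of its site, and each edge is a linear function of the solution. Each soft bit has a spring, which a valid labeling stretches exactly when that bit is 1.*

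**Proof.** Give each bit a row and a column, joined where they meet. At the other crossings, use a check that copies the two directions separately. Assign positions to shared bits according to the parities of the coordinates, so that they line up in adjacent squares. Give each equation and each soft bit a further row carrying a partial sum. This row ends in a check or a spring, respectively. □

A site is *violated* if its square contains a violated check.

### 2.3 Secret Sharing

Let $\gamma=1/20$. For all large $m$, there are a linear code $\mathcal C\subset\mathbb F_2^m$ of distance at least $\gamma m$ and a linear map $\mathrm{sec}:\mathcal C\to\mathbb F_2^4$ with the following property:

**(S)** For any $y\in\mathbb F_2^4$ and any set of at most $\gamma m$ coordinates, some codeword with secret $y$ vanishes on these coordinates.

Indeed, a random linear code of length $m+4$ and rate $1/2$ has distance and dual distance above $m/10$ with high probability. Use its first four coordinates as the secret and the others as the codeword [20].

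The next lemma turns secrecy into concentration. Its proof adapts the usual passage from a Poincaré inequality to exponential tails [1].

**Lemma 2.3.** *Let $u$ be a vector of independent uniform bits. Give the coordinates weights $\mu_e\ge0$ with sum $\mu\ge1$. Suppose that flipping one bit changes $D(u)$ by at most $\Delta$. Suppose also that, for every set $I$ of coordinates with weight $\mu(I)<1$, some vector $y$ vanishing on $I$ satisfies $D(u+y)=-D(u)$ for all $u$. Then $\|D\|\le2\Delta\sqrt\mu$.*

**Proof.** Put $\alpha=1/(2\Delta\sqrt\mu)$ and $F=\sinh(\alpha D)$. The Fourier coefficient $\hat F(I)$ vanishes when $\mu(I)<1$. Hence

$$\begin{aligned}\mathbb EF^2&\le\sum_I\mu(I)\hat F(I)^2=\tfrac14\sum_e\mu_e\,\mathbb E\big(F(u+1_e)-F(u)\big)^2\\&\le\tfrac14\mu\alpha^2\Delta^2e^{2\alpha\Delta}\,\mathbb E\cosh^2(\alpha D)\le\tfrac15(1+\mathbb EF^2).\end{aligned}$$

Thus $\mathbb EF^2\le1/4$ and $\mathbb Ee^{2\alpha|D|}\le2(1+2\mathbb EF^2)\le3$. It follows that $\mathbb Ee^{\alpha|D|}\le2$. □

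## 3 REDUCING THE NOISE

We replace a network by a larger one with the same behavior and half the relative noise, and then repeat. The step depends on a large constant $m$, to be fixed later. Put $K=m^3$. The constants $C$, $C_1$, and $C_2$ do not depend on $m$.

### 3.1 Pads and Links

Let $C_V\subseteq\mathbb F_2^4$ be an affine space whose coordinates are the four directions. A codeword $w$ is *admissible* if $\mathrm{sec}\,w\in C_V$. The *pad* of $C_V$ is a system of $K\times K$ sites, divided into $m\times m$ *tiles*.

Every row and every column of sites copies one bit along its length. At the site with indices $(i,i)$ within a tile, the row bit and the column bit are equated. A solution thus stores a word $w\in\mathbb F_2^m$, and a site with indices $(i,j)$ holds $w_i$ and $w_j$.

Each of the $4K$ positions on the boundary has an *output* bit. Consider the west end of the $i$th row of sites in some row of tiles. Its *reader* is the $i$th tile from the west in that row of tiles. The reader verifies that its word is admissible, using at most $m$ affine equations, each evaluated by partial sums along one row. It also computes the west coordinate of $\mathrm{sec}\,w$, which is copied along the $i$th row to the boundary. We call this path the *lead* of the output. The other three directions are treated symmetrically.

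A site belongs to at most two readers and two leads, so the width of the pad is an absolute constant. Its solutions correspond to admissible words, and all its bits are linear in $w$. Readers and leads lie in the *band* of width $m^2$ along the boundary.

**Lemma 3.1.** *If a labeling of a drawn pad violates $\nu$ checks, there is an admissible word $w$ such that all but $C_1\nu$ outputs are correct. Here an output is correct if its reader holds $w$ and no site of its reader or lead is violated.*

**Proof.** See Appendix A. □

Take $C_1$ to be an integer, and put

$$C_2=17C_1+1,\qquad \kappa_*=\frac1{4C_2},\qquad k=\frac{\kappa_*K}2.$$

We choose $m$ so that $k$ is a multiple of 4. The *expansion* of a network is the drawing of the following system.

1) A check $V$ becomes the pad of $C_V$, with missing edges set to zero.
2) A spring becomes a pad that equates west and east, with north and south set to zero. For a heavy spring, $k$ of the east outputs give heavy soft bits, each equal to the output plus the target. For a light spring, $3k/4$ of them give light soft bits in the same way.
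3) An edge becomes a *link*, which is a line of five pads that copy one bit in the direction of the edge. Pads 1 and 2 share their $K$ facing outputs, and so do pads 4 and 5. These two sets of bits are the *interfaces* of the link.
4) The other four gaps of a link, including those next to the pads of its endpoints, each contain a line of $K$ *fuse* sites. A fuse receives two facing outputs and has their sum as a heavy soft bit.

Unused outputs are private bits. The layout has period $6K+4$ in both directions.

We need two kinds of *regions* of the expansion. A *pair* consists of the two pads at an interface and the two adjacent lines of fuses. A *territory* of $V$ consists of the pad of $V$ and everything in each of its links up to one chosen interface. In a territory, we consider only labelings that are constant on each chosen interface. Every region has at most $N=CK^2$ vertices and incident edges.

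**Lemma 3.2.** *A labeling of a region that violates $\nu$ checks can be made valid without changing the edges that leave the region, and with at most $C_2\nu$ springs changing their state.*

**Proof.** Choose a word for each pad by Lemma 3.1. Its secret may conflict with the value of a chosen interface, or with the secret of the other pad in a pair. In that case, each of the $K$ interface bits is incorrect for one of the pads involved, so $K\le C_1\nu$. Replace the word by one with the required secret. This happens for at most four pads.

Now write the solutions given by these words and recompute the fuses. At most $C_1\nu+16C_1\nu$ outputs were incorrect or belong to a pad whose word was replaced. A spring changes only if it depends on such an output or its site was violated. □

### 3.2 Realizations and Cuts

The *level-0 realization* of a network is a grid energy with one square gadget per vertex and one *port* pixel per edge. If the ports have labels in $\{0,1\}$, the minimum energy of a gadget is its nominal cost with $\kappa=\lambda=\kappa_*$, up to a constant. Appendix B gives such gadgets for both families. All other pixels are isolated, and we ignore them.

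To obtain the *level-$(\ell+1)$ realization*, expand the network, mask it, and take the level-$\ell$ realization. *Masking* chooses an independent uniform bit $u_e$ for every edge and translates all spaces $C_v$ and all targets by these bits. A labeling $y$ of the expansion then corresponds to $y+u$.

All masks and noise are drawn in advance for every lattice position, independently of the network. Each vertex and edge *owns* some pixels and some of these random data. At level 0, a vertex owns its gadget and an edge owns its port, together with their noise. At level $\ell+1$, an edge owns whatever the vertices of its link and their incident edges own, together with the masks of these edges. A vertex similarly owns everything inside its pad. Different owners have disjoint pixels and independent data.

Each edge also has a *cut*, a set of pixels from which its bit is read. At level 0, this is the port, and a pixel labeling is *aligned with value $a\in\{0,1\}$* if the port has label $a$. At level $\ell+1$, we select one interface of the link, by a rule given below. The cut is the union of the cuts of its $K$ edges. A labeling is aligned with value $a$ if it is aligned at each of these edges $e$ with value $a+u_e$.

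The energy splits as $\sum_vE_v$. At level 0, $E_v$ consists of the terms of the gadget, and the unary term of a port goes to its west or south endpoint. At level $\ell+1$, $E_V$ is the sum of the $E_v$ over the territory bounded by the selected interfaces. By induction, pixels owned by $v$ occur only in $E_v$. Pixels owned by an edge occur only in the terms of its two endpoints, and only those of the cut occur in both.

At level $\ell$, define

$$f_v(a)=k^{-\ell}\min\{E_v(\mathbf x):\ \mathbf x\text{ is aligned at the edges of $v$ with values }a\}.$$

For a spring, let $Z_v$ be the value of $f_v$ when stretched minus its value when not stretched. Let $\kappa_\ell$ and $\lambda_\ell$ be the means of $Z_v$ for a heavy and a light spring with a uniformly random target. The deviation $\xi_v$ at level $\ell$ is taken with respect to these two weights.

### 3.3 Analysis of the Construction: Main Theorem

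**Theorem 3.3.** *There are constants $m,r_0,\sigma_0$ such that, if the noise has norm at most $\sigma_0$, interfaces and numbers $\zeta_e\ge0$ can be chosen with the following properties. They hold for every network and every level $\ell$, with $r=r_\ell=2^{-\ell}r_0$.*

1) *Any pixel labeling can be aligned at $e$ by changing only pixels owned by $e$, with an increase in energy of at most $k^\ell\zeta_e$.*
2) *The cut of $e$ and the number $\zeta_e$ depend only on the data owned by $e$. The function $f_v$ depends only on the type of $v$ and the data owned by $v$ and its edges.*
3) *We have $\|\xi_v\|\le r$ and $\Pr(\zeta_e>x)\le\exp(-r^{-1/2}-x/r)$ for all $x\ge0$.*
4) *Both $\kappa_\ell$ and $(4/3)^\ell\lambda_\ell$ lie in $[\kappa_*/2,2\kappa_*]$.*

In particular, $\zeta_e$ is exactly zero with very high probability. When all $\zeta_e$ vanish, minimizing the energy is equivalent to minimizing $\sum_vf_v$.

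### 3.4 Analysis of the Construction: Proofs

We first take $m$ large, then $r_0$ small, and then $\sigma_0$ small. Level 0 is treated in Appendix B. Assume the theorem at level $\ell$, and apply it to the masked expansion, conditionally on the masks. Capital letters $V$ and $F$ denote a vertex and an edge of the original network. Put $\pi=\exp(-r^{-1/2})$.

#### 3.4.1 The Cost of Making a Region Valid

Fix a region. Let $T\ge0$ be the least number such that every labeling of the region can be made valid, keeping the edges that leave it, with an increase of at most $T$ in $\sum_vf_v$.

If $\nu\ge1$ checks are violated, Lemma 3.2 lowers the nominal cost by at least $\nu-2\kappa_*C_2\nu\ge1/2$. By (2),

$$T\le(2X-1/2)_+,\qquad X=\sum_v\xi_v.$$

The lattice is bipartite, and the deviations in each color class are independent by Part 2. The Cauchy–Schwarz inequality gives $\mathbb Ee^{X/2r}\le2^N$. For small $r_0$, it follows that

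$$\Pr(T>x)\le2^Ne^{-1/(8r)-x/(4r)}\le\pi e^{-x/(4r)}.$$

The numbers $\zeta_e$ are independent, and Part 3 gives $\mathbb Ee^{\zeta_e/2r}\le1+\pi$. Put $S=T+\sum_e\zeta_e$, where the sum is over the edges incident with the region. For small $r_0$ we have $(1+\pi)^N\le2$, and therefore

$$\Pr(S>0)\le2N\pi,\qquad\Pr(S>x)\le3e^{-x/(8r)}. \tag{3}$$

In particular, $\|S\|\le Cr$.

#### 3.4.2 Selecting an Interface

The link of $F$ contains two pairs, with values $S_1$ and $S_2$ of $S$. Select the interface with the smaller value, taking the first in case of a tie. Put $\zeta_F=\min(S_1,S_2)/k$.

To align a labeling at $F$, first align it at every edge incident with the selected pair. Then make the labeling of the pair valid, write the new values on the cuts, and minimize each $E_v$ in the pair. A valid labeling of a pair is constant on its interface. Only pixels owned by $F$ have changed, and the energy has increased by at most $k^{\ell+1}\zeta_F$. This proves Part 1. Part 2 follows from the definition of ownership.

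The middle pad separates the two pairs, so $S_1$ and $S_2$ are independent. Combining the two bounds in (3) gives

$$\Pr(\zeta_F>x)\le(2N\pi)^{3/2}\big(3e^{-kx/(8r)}\big)^{1/2}\le\pi^{\sqrt2}e^{-2x/r},$$

provided that $k\ge32$ and $r_0$ is small. This is the required bound for $r/2$.

#### 3.4.3 The Deviation at the Next Level

A vertex $V$ has at most 16 possible territories. We bound the errors for each fixed territory and then add the bounds. The dependence of the selection on the noise is therefore harmless.

Let $g(a)$ be the minimum of $\sum_vf_v$ over valid labelings of the territory with interface values $a$. Every such labeling is attained by a pixel labeling. Conversely, any pixel labeling with these interface values can be aligned at all interior edges and then made valid. For the selected territory, this gives

$$g(a)-S\le kf_V(a)\le g(a). \tag{4}$$

A valid labeling consists of one word for each pad. Let $\omega$ be the list of their secrets, which has at most $C$ possible values. The springs form at most $C$ *groups*: one for each line of fuses, and one more if $V$ is a spring. Each group is stretched entirely or not at all, as determined by $\omega$. Thus

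$$g(a)=\mathrm{const}+\min_{\omega\text{ agreeing with }a}\Big\{H(\omega)+\sum_{v\text{ stretched by }\omega}Z_v\Big\}, \tag{5}$$

where $H(\omega)$ is the minimum of $\sum_{\text{checks}}(f_v-b_v)$ over words with secrets $\omega$.

*The springs.* Because of the masks, the $Z_v$ in a group are independent with mean $\kappa_\ell$ or $\lambda_\ell$. Each differs from its mean by at most $2\xi_v$. Replacing them by their means causes an error of norm at most $Cr\sqrt K$.

*The checks.* Clip the values of $f_v-b_v$ to $[-\Lambda,\Lambda]$, where $\Lambda=r\ln N$. This changes every $H(\omega)$ by at most $\sum_v(\xi_v-\Lambda)_+$. We have $\mathbb Ee^{(\xi_v-\Lambda)_+/r}\le1+2/N$, so independence within the two color classes shows that this sum has norm at most $Cr$.

Let $\bar H$ be the minimum with clipped values, and put $D=\bar H(\omega)-\bar H(\omega')$. Condition on all random data except the masks $u$ of the present step. One mask affects at most two checks, so flipping it changes $D$ by at most $8\Lambda$.

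Let $y$ be the difference of any two valid labelings with secrets $\omega$ and $\omega'$. Replacing $u$ by $u+y$ leaves the type of every check in the territory unchanged. It therefore leaves the functions $f_v$ of these checks unchanged as well. It exchanges the two sets of masked labelings over which the minima are taken. Hence $D(u+y)=-D(u)$.

Give weight 1 to the edges incident with a band or a fuse, and weight $2/(\gamma m)$ to all others. The total weight is at most

$$C(Km^2+K^2/m)\le CK^2/m.$$

A set of weight less than 1 avoids all bands and fuses, and its edges depend on fewer than $\gamma m$ coordinates of each word. By (S), we can choose $y$ to vanish on it. Lemma 2.3 gives $\|D\|\le C\Lambda K/\sqrt m$.

*Conclusion.* Suppose that $H$ were constant in (5) and that each $Z_v$ were equal to its mean. A stretched line of fuses would then cost $K\kappa_\ell\ge k$. If $V$ is a check, the minimum would be 0 for $a\in C_V$ and at least $k$ otherwise. If $V$ is a spring, the minimum would be 0 when $V$ is not stretched, and $k\kappa_\ell$ or $3k\lambda_\ell/4$ when it is.

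Let $\xi'_V$ be the deviation of $f_V$ with respect to the weights $\kappa_\ell$ and $3\lambda_\ell/4$. By (4) and the estimates above,

$$\|\xi'_V\|\le\frac{Cr}k\Big(1+\sqrt K+\frac{K\ln N}{\sqrt m}\Big)\le\frac{Cr\ln m}{\sqrt m}\le\frac r{10}$$

for large $m$. This fixes $m$. Taking means for springs gives

$$|\kappa_{\ell+1}-\kappa_\ell|\le r/5,\qquad|\lambda_{\ell+1}-\tfrac34\lambda_\ell|\le r/5. \tag{6}$$

Therefore $\xi_V\le\xi'_V+r/5$ and $\|\xi_V\|\le r/2$, which completes Part 3.

Both weights start within $r_0$ of $\kappa_*$. Summing (6) shows that $\kappa_\ell$ and $(4/3)^\ell\lambda_\ell$ remain within $2r_0$ of $\kappa_*$. This proves Part 4. □

## 4 LONG WIRES

We now encode a formula with $q$ clauses, as given by Theorem 2.1, in a system of side $O(q)$ and polylogarithmic width. Put $h=\lceil\log_2 4q\rceil$, and assume that $q$ is large.

### 4.1 Wires with Keys

Place variable $i$ at site $(i,0)$ and clause $j$ at site $(0,j)$. These sites are the *terminals*, and there are at most $4q$ of them. Each occurrence of variable $i$ in clause $j$ has a *wire*, which follows the path from $(i,0)$ through $(i,j)$ to $(0,j)$. Every site lies on $O(1)$ wires.

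Halve each wire recursively, down to single edges. We call the resulting paths *segments*. A whole wire has depth 0, and all depths are at most $h$. There are at most $2^{2h+1}$ segments, and each site is an end of $O(h)$ of them. A segment is *long* if it has more than one edge.

Put $R=80h^2$. A segment $I$ of depth $d$ has an *input* $a_I$ of $1+2Rd$ bits. A long segment also has a *key* $z_I$ of $R$ bits and a *seed* $(A_I,\beta_I)$. The seed is a uniformly random binary matrix and vector, chosen independently for each segment. Both halves $J$ of $I$ receive the input

$$a_J=A_I(a_I,z_I)+\beta_I. \tag{7}$$

Seeds are fixed when the system is constructed. Inputs and keys are variables.

The input of a single edge is shared by its two sites. A long segment keeps a private copy of $(a_I,z_I)$ at each of its ends. At each end, we impose (7) for the half that ends there. At the midpoint, we equate the inputs of the two halves. A variable site has one further bit, which is equated with the inputs of its wires.

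Each $A_I$ has $R$ more rows than columns, so it fails to be injective with probability at most $2^{-R}$. If all the matrices are injective, the equations within a segment force its two copies to agree, by induction on its length.

All soft bits are light. They serve two purposes, and in both cases we subtract the constant part of their cost.

*The price of a key.* Let $|z|$ be the position of the last nonzero bit of $z$, with $|0|=0$. A long segment of depth $d$ pays $\tau_I|z_I|$, where $\tau_I=2h-d$. To implement this, introduce bits $o_1,\dots,o_R$ at one end and use the identity

$$|z|=\min_o\sum_{j=1}^R\Big(o_j+2\sum_{i\ge j}[o_j<z_i]\Big).$$

The minimizing $o$ is unique. As integers, $1+2[o_j<z_i]=[o_j\ne z_i]+z_i+(1-o_j)$, so the expression is a sum of soft bits, up to a constant. We repeat each of them $\tau_I$ times.

*The cost of a clause.* Consider the seven nonempty parities of the three literals received by a clause. Three of them vanish if the clause is satisfied, and all seven vanish otherwise. We take $h^5$ copies of the complement of each as soft bits. A falsified clause thus costs $4h^5$.

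The system has width $P=h^{O(1)}$, and we may assume that $P\ge h^5$. Draw it with $Q\times Q$ squares by Lemma 2.2.

### 4.2 Analysis of the Wires: Main Theorem

**Theorem 4.1.** *Let $0<\lambda\le P^{-2}$. For every lattice position and vertex type, fix a function $f_v$ of deviation at most $\lambda/Q^2$ with respect to the light weight $\lambda$. Suppose that the formula is satisfiable. Then the following holds with probability $1-o(1)$ over the seeds. If a labeling of the network has $\sum_vf_v$ within $\lambda q$ of the minimum, then the assignment at its variable sites falsifies $O(q/h)$ clauses.*

A variable whose site is violated may be given any value.

### 4.3 Analysis of the Wires: Proofs

Subtract the constants $b_v$ and measure costs in units of $\lambda$. An unviolated site $p$ contributes the cost of its soft bits plus an error $N_p$ with $|N_p|\le1$. A violated site contributes at least $1/\lambda-1-P\ge1/(2\lambda)$.

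At an unviolated site, we may assume that the bits $o$ minimize the expression for $|z|$. Otherwise, correcting them saves at least $h$ and changes $N_p$ by at most 2. For a site $p$ that is not a terminal, $N_p$ then depends only on the inputs, keys, and seeds of the segments that end at $p$.

For the analysis, we allow keys of any finite length. Extend each $A_I$ by infinitely many independent uniform columns. Put $N_p=0$ if a key at $p$ is longer than $R$ or the values at $p$ do not solve its equations. The bound $|N_p|\le1$ and the stated dependence remain true.

To account for violated sites, we use patterns. A *pattern* $\Pi$ has a set $U$ of *marked* segments, which contains the parent of each of its members. Its *top* segments are the unmarked segments that have no unmarked parent. The pattern prescribes an input for each top segment. Keys for the unmarked long segments then determine all unmarked inputs by (7). Define

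$$G(\Pi)=\min_{\text{keys}}\Big\{\sum_{I\notin U}\tau_I|z_I|+\sum_pN_p\Big\}, \tag{8}$$

where the second sum omits the terminals and the ends of marked segments. Let $\Pi^*$ be the pattern with no marked segments whose inputs come from a fixed satisfying assignment.

For a set $\mathcal S$ of segments, $\mathbb E_{\mathcal S}$ and $\Pr_{\mathcal S}$ refer to the seeds of its long members, with all other seeds fixed. Put $\delta=1/(8h)$.

#### 4.3.1 Fluctuations Caused by Seeds

The next lemma is the central step. Its bound does not depend on the lengths of the segments or on their interaction with crossing wires.

**Lemma 4.2.** *Let $G=G(\Pi)$, possibly with some keys held fixed. Let $\mathcal S$ be a set of unmarked segments whose long members have free keys and prices at most $\tau$. For either sign and every $x\ge0$,*

$$\Pr\nolimits_{\mathcal S}\big(\pm(G-\mathbb E_{\mathcal S}G)\ge x\big)\le(Ch)^{|\mathcal S|}\,2^{-(1-\delta)x/\tau}. \tag{9}$$

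**Proof.** Fix all seeds except that of one long segment $I\in\mathcal S$. Omit the errors at its two ends from (8). The resulting minimum $G'$ differs from $G$ by at most 2, and it has the form

$$G'=\min_{a,z}\big\{H_a(A_I(a,z)+\beta_I)+\tau_I|z|\big\}.$$

Here $H_a(y)$ is the minimum of the other terms, given that $I$ has input $a$ and passes $y$ to its halves. It is $+\infty$ if $a$ cannot occur. These functions do not depend on the seed of $I$.

The vectors $A_I(a,z)+\beta_I$ are uniform and pairwise independent. Let $M(x)$ be the expected number of pairs $(a,z)$ whose value is at most $x$. There are $2^j$ keys of length at most $j$, so for uniform $y$,

$$M(x)=\sum_a\mathbb E_y\Big([H_a(y)\le x]\;2^{\lfloor(x-H_a(y))/\tau_I\rfloor}\Big).$$

In particular, $M(x+\tau_I)\ge2M(x)$.

Let $x_0$ be the least number with $M(x_0)\ge1$. For every integer $j\ge0$, Markov's inequality gives

$$\Pr\big(G'\le x_0-(j+1)\tau_I\big)\le2^{-j}.$$

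By pairwise independence, the variance of the number of pairs is at most its mean. Chebyshev's inequality therefore gives

$$\Pr(G'>x_0+j\tau_I)\le1/M(x_0+j\tau_I)\le2^{-j}.$$

These bounds imply $|\mathbb E_{\{I\}}G-x_0|\le C\tau_I$. Summing a geometric series, we obtain

$$\mathbb E_{\{I\}}\,2^{\pm(1-\delta)(G-\mathbb E_{\{I\}}G)/\tau}\le C/\delta.$$

This holds for every value of the other seeds. Now reveal the seeds in $\mathcal S$ one at a time. By Jensen's inequality, each martingale difference satisfies the same conditional bound. Multiplying these bounds and applying Markov's inequality proves (9). □

#### 4.3.2 Inputs Have Little Effect

**Lemma 4.3.** *With probability $1-o(1)$, any two patterns with the same marked set $U$ satisfy*

$$|G(\Pi)-G(\Pi')|\le Ch^4(q+|U|).$$

**Proof.** The common set $\mathcal S$ of top segments has at most $3q+2|U|$ members, and it determines $U$.

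Suppose that the input of a long top segment $I$ changes from $a$ to $a'$. Adding $A_I(a+a',0)$ to $\beta_I$ restores the inputs of its halves for every key, and preserves the distribution of the seed. Only the errors at the two ends of $I$ are affected. Changing the input of a single edge also affects only its ends. Thus

$$|\mathbb E_{\mathcal S}G(\Pi)-\mathbb E_{\mathcal S}G(\Pi')|\le4|\mathcal S|.$$

Inputs have $O(h^3)$ bits, so at most $2^{Ch^3j}$ patterns have $j$ top segments. Apply (9) with $\tau=2h$ and $x=C'h^4j$, where $C'$ is large. A union bound over all patterns with $j\ge1$ shows that, with probability $1-o(1)$, each $G(\Pi)$ is within $C'h^4j$ of $\mathbb E_{\mathcal S}G(\Pi)$. The case $j=0$ is trivial. □

#### 4.3.3 Optimal Keys Are Short

The price of a key bit is slightly higher in a segment than in its halves. This makes long keys unprofitable.

**Lemma 4.4.** *With probability $1-o(1)$, the minimum $G(\Pi^*)$ is attained with all keys of length at most $R$.*

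**Proof.** Fix a long segment $I$. Let $\mathcal S$ consist of its two halves, and put $\tau=\tau_I-1$. Let $G^z$ be the minimum for $\Pi^*$ with $z_I=z$, leaving out the price of this key.

Replacing $0$ by $z$ adds the fixed vector $A_I(0,z)$ to the inputs of both halves. As in the previous proof, a translation of their seeds absorbs this change, except at their three end sites. Hence

$$|\mathbb E_{\mathcal S}G^z-\mathbb E_{\mathcal S}G^0|\le6.$$

By (9), we have $G^0\le\mathbb E_{\mathcal S}G^0+10h\tau$ except with probability $Ch^22^{-8h}$. If this inequality holds and $z$ is optimal, then $G^z+\tau_I|z|\le G^0$, so

$$\mathbb E_{\mathcal S}G^z-G^z\ge\tau_I|z|-10h\tau-6.$$

Moreover,

$$(1-\delta)\frac{\tau_I}\tau\ge\Big(1-\frac1{8h}\Big)\Big(1+\frac1{2h}\Big)\ge1+\frac1{4h}.$$

By (9), the probability of such a deviation for some $|z|>R$ is at most

$$Ch^22^{11h}\sum_{j>R}2^j\,2^{-(1+1/(4h))j}\le Ch^32^{-9h}.$$

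Sum over the at most $2^{2h+1}$ segments. □

#### 4.3.4 Proof of Theorem 4.1

With probability $1-o(1)$, the conclusions of Lemmas 4.3 and 4.4 hold and all the original matrices $A_I$ are injective. By Lemma 4.4, the satisfying assignment extends to a valid labeling of cost at most

$$G(\Pi^*)+4q. \tag{10}$$

Now consider any labeling. Let $\nu$ be its number of violated sites, and let $Y$ be the number of unviolated clause sites that receive three false literals. Mark every segment with a violated end, together with its ancestors. The marked set $U$ has size at most $Ch^2\nu$.

All equations within an unmarked segment hold, so its two copies agree. The labeling therefore defines a pattern $\Pi$ and a choice of keys in (8). Its cost is at least

$$\frac\nu{2\lambda}+4h^5Y+G(\Pi)-4q-2|U|. \tag{11}$$

Starting from $\Pi^*$, give the key 0 to every long segment in $U$. This determines inputs for the top segments, and hence a pattern $\Pi'$ with marked set $U$. We have $G(\Pi^*)\le G(\Pi')+2|U|$. Lemma 4.3 now gives

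$$G(\Pi)\ge G(\Pi^*)-Ch^4(q+|U|).$$

If the labeling is within $q$ of the minimum, (10) and (11) imply

$$\frac\nu{2\lambda}+4h^5Y\le Ch^4q+Ch^6\nu.$$

Since $1/\lambda\ge h^{10}$, it follows that $\nu+Y=O(q/h)$.

A clause falsified by the assignment at the variable sites is either counted in $Y$ or has a violated site on one of its wires. Each site lies on $O(1)$ wires, so there are $O(\nu+Y)$ such clauses. □

## 5 SUMMARY OF THE REDUCTION

We now prove Theorem 1.1. Given a formula with $q_0$ clauses, proceed as follows.

1) Apply Theorem 2.1. Choose the seeds and draw the system of Section 4.1.
2) Choose $L=O(\log h)$ such that
$$\lambda_L\le P^{-2},\qquad10h\,r_L\le\lambda_L/Q^2,\qquad r_L^{-1/2}\ge10h.$$
This is possible because $r_L=2^{-L}r_0$, while $\lambda_L$ is within a factor of 2 of $\kappa_*(3/4)^L$.
3) Form the level-$L$ realization, complete it to a square with isolated pixels, and add the noise. The side of the grid is $n\le C^LqQ=q\,\mathrm{polylog}\,q$.
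4) Run the assumed algorithm. Align its output at every edge of the network and read the assignment at the variable sites.
5) Accept if this assignment falsifies fewer than $\gamma_0q$ clauses.

Every vertex and edge owns only $\mathrm{polylog}\,q$ pixels. The functions $f_v$, the numbers $T$ and $\zeta_e$, the cuts, and the alignments can therefore be computed by exhaustive search in time $2^{\mathrm{polylog}\,q}$. The exact values of $\kappa_\ell$ and $\lambda_\ell$ are not needed.

An unsatisfiable formula is never accepted. Suppose that the formula is satisfiable.

There are at most $2^{3h}$ relevant combinations of a lattice position and a type. By Theorem 3.3, with probability $1-o(1)$, every possible edge has $\zeta_e=0$ and every possible vertex has $\xi_v\le10h\,r_L$. This event and the family of functions $f_v$ depend only on the masks and the noise, which are independent of the seeds. We may therefore condition on them and apply Theorem 4.1.

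Since all $\zeta_e$ vanish, alignment does not increase the energy. Up to the contribution of isolated pixels, the minimum energy is thus $k^L\min\sum_vf_v$. For large $c$, the permitted error $n/\log^cn$ is less than $k^L\lambda_Lq$. Hence the procedure accepts with probability at least $1/2-o(1)$.

For large $c$, its running time is $2^{o(q_0)}$. A constant number of repetitions then contradicts the hypothesis. □

**Proof of Corollary 1.2.** For Part 1, take $\varepsilon=1/(n\log^cn)$.

For Part 2, replace each of the two labels by $B$ copies with identical unary and pairwise terms. Minimizing over the copies leaves a binary energy whose noise is the minimum of $B$ independent Gaussians. After subtracting its median, this noise tends to zero in probability as $B$ grows. By Gaussian concentration, its tails are sub-Gaussian uniformly in $B$. Its norm is therefore at most $\sigma_0$ for some fixed $B$. An approximate minimizer of the enlarged energy projects to one of the binary energy with no greater error, so the same reduction applies. □

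## 6 DISCUSSION AND CONCLUSIONS

Under the randomized exponential time hypothesis, we have determined the complexity of grid energies with noisy data terms, up to logarithmic factors in the exponent. Dynamic programming over rows and decomposition into strips are both nearly optimal. In particular, no combination of message passing, tighter relaxations, and search can have a substantially better guarantee on the strength of noise alone.

Our instances are far from natural images. The constant $\sigma_0$ is very small, and the pairwise weights vary across the grid and may be zero. The result shows that an explanation of the stereo results in [17] must use more than the Potts form, the dimension of the grid, and the presence of noise. Stability of the underlying instance [18] is one candidate.

We leave two questions open. The first is whether the logarithmic factors can be removed. The second is whether the same bound holds for the Potts model with equal weights on all edges.

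## APPENDIX A

### PROOF OF LEMMA 3.1

At most $\nu$ sites are violated. Call a row or column of tiles a *line*, and call it *bad* if it contains at least $\gamma m/6$ violated sites. There are at most $12\nu/(\gamma m)$ bad lines.

If all rows or all columns of tiles are bad, then $\nu\ge\gamma K/6$. In this case there are only $4K\le24\nu/\gamma$ outputs, and any admissible word will do.

Otherwise, discard the outputs whose leads run along bad lines. There are $2m$ outputs per line, so this removes at most $24\nu/\gamma$. Also discard the at most $4\nu$ outputs with a violated site in their reader or lead. Every remaining reader holds an admissible word.

Any two remaining readers are connected through at most three lines that are not bad. These lines contain fewer than $\gamma m/2$ violated sites, and each site has two indices within its tile. For every index $i$ not among these, the equality constraints carry the $i$th bit unchanged from one reader to the other. The two codewords thus differ in fewer than $\gamma m$ coordinates, so they are equal. The lemma holds with $C_1=4+24/\gamma$. □

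## APPENDIX B

### REALIZATION AT LEVEL 0

A spring is realized by a unary cost $\kappa_*$.

For a check, take a planar circuit of AND and NOT gates that computes $[a\notin C_v]$, with its inputs on the outer face. Crossings can be removed by a planar crossover circuit [21]. Give each gate its own pixels and join the gates by equality terms $[x\ne y]$, with degrees at most four. Use the term $[x=y]$ for a NOT gate, and use

$$xy-2xz-2yz+3z$$

for an AND gate with output $z$. Each of these costs is zero for correct values and at least 1 otherwise. Add the output of the circuit as a unary cost. The minimum over the internal pixels is then $[a\notin C_v]$.

A planar graph of degree at most four has a subdivision in the grid. To subdivide a pairwise term, pass one of its arguments along a path of sufficiently heavy equality terms. This preserves the minimum and gives the binary gadgets.

For the Potts family, note that a binary pairwise term equals $w[x\ne y]$ or $w[x=y]$ with $w\ge0$, up to unary terms. The first is already a Potts term. Before embedding the graph, replace the second by a path of three Potts edges of weight $2w$, whose four pixels are restricted to

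$$\{0,1\},\quad\{0,2\},\quad\{1,2\},\quad\{0,1\}.$$

On each edge, subtract $w$ for each endpoint that does not take the label common to the two sets. The edge then costs 0 if both endpoints or neither take the common label, and $w$ otherwise. The labelings of cost zero are $(0,0,1,1)$ and $(1,2,2,0)$, so the path realizes $w[x=y]$.

All other pixels are restricted to $\{0,1\}$. We enforce each restriction by a constant unary penalty that exceeds, by at least 1, the total variation of the other terms at that pixel.

It remains to verify Theorem 3.3 at level 0. For binary energies, take $\zeta_e=0$. For Potts energies, changing a port $s$ from label 2 to label 0 costs at most

$$\zeta_e=(|\eta_s(0)|+|\eta_s(2)|-1)_+.$$

We have $\Pr(\zeta_e>x)\le4e^{-(1+x)/\sigma_0}$, which gives the required bound for small $\sigma_0$.

A gadget and its ports contain a bounded number of noise variables. Its deviation with respect to $\kappa=\lambda=\kappa_*$ therefore has norm at most $C\sigma_0$. It follows that $\kappa_0$ and $\lambda_0$ are within $C\sigma_0$ of $\kappa_*$, and that $\|\xi_v\|\le C\sigma_0$. Choosing $\sigma_0\le r_0/C$ completes the proof. □

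## REFERENCES

[1] S. Aida and D. Stroock, "Moment Estimates Derived from Poincaré and Logarithmic Sobolev Inequalities," *Math. Research Letters*, vol. 1, 1994.

[2] M. Aizenman and J. Wehr, "Rounding Effects of Quenched Randomness on First-Order Phase Transitions," *Comm. Math. Physics*, vol. 130, 1990.

[3] B.S. Baker, "Approximation Algorithms for NP-Complete Problems on Planar Graphs," *J. ACM*, vol. 41, 1994.

[4] F. Barahona, "On the Computational Complexity of Ising Spin Glass Models," *J. Physics A*, vol. 15, 1982.

[5] R. Beier and B. Vöcking, "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM J. Computing*, vol. 35, 2006.

[6] J. Bricmont and A. Kupiainen, "Phase Transition in the 3d Random Field Ising Model," *Comm. Math. Physics*, vol. 116, 1988.

[7] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[8] P. Dario, M. Harel, and R. Peled, "Quantitative Disorder Effects in Low-Dimensional Spin Systems," arXiv:2101.01711, 2021.

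[9] J. Ding and J. Xia, "Exponential Decay of Correlations in the Two-Dimensional Random Field Ising Model," *Inventiones Math.*, vol. 224, 2021.

[10] I. Dinur, "The PCP Theorem by Gap Amplification," *J. ACM*, vol. 54, 2007.

[11] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman, "Taming the Curse of Dimensionality: Discrete Integration by Hashing and Optimization," *Proc. Int'l Conf. Machine Learning*, 2013.

[12] P. Gács, "Reliable Computation with Cellular Automata," *J. Computer and System Sciences*, vol. 32, 1986.

[13] D. Gamarnik, D.A. Goldberg, and T. Weber, "Correlation Decay in Random Decision Networks," *Math. of Operations Research*, vol. 39, 2014.

[14] R. Impagliazzo, R. Paturi, and F. Zane, "Which Problems Have Strongly Exponential Complexity?" *J. Computer and System Sciences*, vol. 63, 2001.

[15] Y. Imry and S.-K. Ma, "Random-Field Instability of the Ordered State of Continuous Symmetry," *Physical Rev. Letters*, vol. 35, 1975.

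[16] Y. Ishai, A. Sahai, and D. Wagner, "Private Circuits: Securing Hardware against Probing Attacks," *Proc. CRYPTO*, 2003.

[17] V. Kolmogorov, "Convergent Tree-Reweighted Message Passing for Energy Minimization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 28, no. 10, 2006.

[18] H. Lang, A. Reddy, D. Sontag, and A. Vijayaraghavan, "Beyond Perturbation Stability: LP Recovery Guarantees for MAP Inference on Noisy Stable Instances," arXiv:2103.00034, 2021.

[19] D. Marx, "On the Optimality of Planar and Geometric Approximation Schemes," *Proc. Symp. Foundations of Computer Science*, 2007.

[20] J.L. Massey, "Minimal Codewords and Secret Sharing," *Proc. Joint Swedish-Russian Workshop Information Theory*, 1993.

[21] W.F. McColl, "Planar Crossovers," *IEEE Trans. Computers*, vol. 30, 1981.

[22] N. Nisan, "Pseudorandom Generators for Space-Bounded Computation," *Combinatorica*, vol. 12, 1992.

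[23] C.H. Papadimitriou and M. Yannakakis, "Optimization, Approximation, and Complexity Classes," *J. Computer and System Sciences*, vol. 43, 1991.

[24] G. Papandreou and A. Yuille, "Perturb-and-MAP Random Fields: Using Discrete Optimization to Learn and Sample from Energy Models," *Proc. Int'l Conf. Computer Vision*, 2011.

[25] D. Ruelle, "A Mathematical Reformulation of Derrida's REM and GREM," *Comm. Math. Physics*, vol. 108, 1987.

[26] D.A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *J. ACM*, vol. 51, 2004.
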